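\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[titletoc,title]{appendix}
\usepackage[letterpaper, margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{\scshape Winning at Lotteries by the Inequality of the Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short proof of Moffitt and Ziemba's theorem on equiprobable lotteries with no take and no carryover pool. There are at least two numbers, and a crowd of at least two bettors pick one ticket each, independently and from a common distribution. A syndicate buys a uniformly random set of different tickets, of a size it chooses. Then uniform picks uniquely minimize the syndicate's expected return, the best size against them is the full set of tickets, and the full set has a positive expected return for every crowd distribution. All three assertions come from integrating one chain of inequalities between a power mean, an arithmetic mean and a geometric mean.
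\end{abstract}

%**********************************************************************
\section{Introduction}\label{S:Intro}

We show that the edge which \cite{MZ} found for a syndicate that buys every ticket in an equiprobable lottery with no take is a consequence of the inequality of the means. For an example of this edge, take a lottery with two numbers, in which two bettors each choose a \$1 ticket by tossing a coin and the syndicate spends \$2 on both numbers. The \$4 jackpot is split with no one, with one bettor or with both, and the syndicate collects on average
\[
  \tfrac14\cdot \$4 \;+\; \tfrac12\cdot \$2 \;+\; \tfrac14\cdot \$\tfrac43 \;\approx\; \$2.33 .
\]
If both bettors always play the same favorite number, the average rises to about \$2.67. So the crowd loses even with uniform picks, and it loses more when it has a common bias.

The main theorem of Moffitt and Ziemba says that the same is true for $t\ge2$ numbers and $c\ge2$ independent, identically distributed picks. It adds that against uniform picks, buying all $t$ tickets returns more than buying $s<t$ different ones. Our proof rests on one observation. If the crowd holds $K_D$ winning tickets, the syndicate's share $1/(1+K_D)$ is the integral of $u^{K_D}$ over $0<u<1$, and
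\[
  E\big[u^{K_D}\big]\;\ge\;\Big(\frac{t-1+u}{t}\Big)^{c}\;>\;u^{c/t},
\]
because the three terms are the $c$-th powers of a power mean, an arithmetic mean and a geometric mean. After integration, the first inequality says that uniform picks are best for the crowd, and the second says that the syndicate wins anyway.

When $s<t$ we take the syndicate's $s$ tickets to be a uniformly random set. This is the expected return that Moffitt and Ziemba's formulas describe and that their proof treats, although their notation names the first $s$ tickets. For that fixed block, uniform picks do not minimize the syndicate's return. Appendix \ref{App:Block} proves both statements and finds the minimizer.

Sections \ref{S:Background} and \ref{S:Lotteries} review earlier work and set notation, and Section \ref{S:Simple} illustrates the argument with two numbers. Section \ref{S:Main} proves the theorem, with its equality cases, and deduces the Nash equilibrium. Section \ref{S:Take} applies the same inequality when there is a take and a carryover pool.

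%**********************************************************************
\section{Background and Related Work}\label{S:Background}

The theorem and its corollary are Theorem 1 and Corollary 1.1 of \cite{MZ}, and \cite{MZ649} apply these results to the Canadian 6/49 Lotto. The authors trace the expected value formulas to \cite{CC} and to \cite{CE}, from whom they take the name ``trump ticket'' for a bet of one ticket on every number.

Their proof has four steps. They sum a binomial series in closed form (their Lemma 1 and Appendix A). They prove the resulting function convex by differentiating twice and reindexing binomial sums (their Appendix B). They locate its minimum over the simplex from Lagrange conditions. Finally they show that the minimum return is positive by taking logarithms and applying Jensen's inequality to an auxiliary two-point variable. Their Appendix C has a second route for a syndicate that covers every number. Positivity there is a quick application of Jensen's inequality to the share itself, but the crowd's optimum again requires two differentiations of a binomial sum and first order conditions. We know of no other published proof of the theorem. The proof below needs no binomial coefficients, closed form, derivatives or multipliers, and it obtains the crowd's optimum and the syndicate's edge together.

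Its ingredients are not new. Integrating a generating function to obtain a reciprocal moment is the method of \cite{CS}. \citet[Proposition 4.4]{AG} integrate the binomial theorem to value a lottery ticket, assuming that the other players pick uniformly. In a problem on randomized voting, \citet[Lemma 1]{Shah} writes a winning probability as an integral of a generating function and reads off its convexity from the integrand, much as we do for the crowd's optimum. That optimum also reflects the general principle that mixing spreads out a distribution such as the binomial; see \cite{MvZ} and \cite{Shaked}. We use no result of these papers. What we add is the observation that a single comparison of means, made under the integral sign, gives the whole theorem.

The only fact we quote is the inequality of the means \citep[Chapter II]{HLP}: for positive numbers $b_1,\ldots,b_t$ and $c>1$,
\begin{equation}\label{E:Means}
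  \Big(\frac1t\sum_{i=1}^t b_i^{\,c}\Big)^{1/c}\;\ge\;\frac1t\sum_{i=1}^t b_i\;\ge\;\Big(\prod_{i=1}^t b_i\Big)^{1/t},
\end{equation}
and each inequality is strict unless $b_1=\cdots=b_t$.

%**********************************************************************
\section{Lotteries}\label{S:Lotteries}

Tickets cost \$1, and the copies of the winning ticket receive equal parts of a single jackpot. Until Section \ref{S:Take}, the jackpot is exactly the amount wagered. Our notation mostly follows \cite{MZ}:
\begin{itemize}
\item $t\ge2$, the number of possible tickets, and $D$, the winning ticket, which is uniform on $\{1,\ldots,t\}$.
\item $c\ge2$, the size of the crowd. Its members independently pick one ticket each according to a probability vector $q=(q_1,\ldots,q_t)$, which may have zero entries. The uniform vector is $e_t=(1/t,\ldots,1/t)$.
\item $K_i$, the number of crowd members who pick ticket $i$.
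\item $s\in\{1,\ldots,t\}$, the syndicate's outlay. It buys one of each ticket in a uniformly random $s$-element set $S$. The case $s=t$ is the trump ticket.
\end{itemize}
The drawing, the crowd's picks and $S$ are independent.

The syndicate receives $(s+c)/(1+K_D)$ if $D\in S$, and nothing otherwise. Given the drawing and the crowd's picks, the event $D\in S$ has probability $s/t$. Its \emph{expected return}, that is, its expected gain per dollar, is therefore
\begin{equation}\label{E:Return}
  \rho(s,q)=\frac{s+c}{t}\,h(q)-1,
  \qquad\text{where}\qquad
  h(q)=E\Big[\frac1{1+K_D}\Big]=\int_0^1E\big[u^{K_D}\big]\,du .
\end{equation}
The last equality holds because $\int_0^1u^k\,du=1/(1+k)$.

%**********************************************************************
\section{A Simple 2 Number Lottery}\label{S:Simple}

Return to the lottery of the introduction, where $t=c=2$, and give the crowd a bias $\delta$, so that $q=(\frac12+\delta,\frac12-\delta)$. Averaging over the two drawings gives
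\[
  E\big[u^{K_D}\big]=\Big(\frac{1+u}{2}\Big)^2+\delta^2(1-u)^2
  =u+\frac{(1-u)^2}{4}+\delta^2(1-u)^2,
\]
and integrating term by term gives
\[
  h(q)=\frac12+\frac1{12}+\frac{\delta^2}{3}.
\]
The first term is the fraction of the jackpot that the trump ticket paid in. The second is what the crowd gives away by picking independently, and the third is what it gives away by being biased. Both extra terms are visibly nonnegative before the integration is done. The general proof works the same way, with \eqref{E:Means} in place of the two squares.

%**********************************************************************
\section{Equiprobable Lotteries without Carryover or Take}\label{S:Main}

\subsection{The Main Theorem}

We first prove the inequality displayed in the introduction.

\begin{lem}[Three Means]\label{Lem:Means}
Let $t\ge2$, $c\ge2$ and $0<u<1$. For every $q$,
\[
  E\big[u^{K_D}\big]\;\ge\;\Big(\frac{t-1+u}{t}\Big)^{c}\;>\;u^{c/t},
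\]
with equality on the left if and only if $q=e_t$.
\end{lem}

\begin{proof}
Given $D=i$, each crowd member independently contributes to $u^{K_D}$ a factor $u$ with probability $q_i$, and a factor $1$ otherwise. The mean of this factor is $b_i=1-q_i+q_iu$, and $\sum_i b_i=t-1+u$. Hence
\[
  E\big[u^{K_D}\big]=\frac1t\sum_{i=1}^t b_i^{\,c}\;\ge\;\Big(\frac{t-1+u}{t}\Big)^{c}\;>\;u^{c/t}.
\]
The first inequality is the left half of \eqref{E:Means} for the $b_i$, which are all equal exactly when $q=e_t$. The second is the right half of \eqref{E:Means} for the $t$ numbers $1,\ldots,1,u$.
\end{proof}

\begin{thm}[Optimal Syndicate and Crowd Betting; Moffitt and Ziemba]\label{Thm:Main}
In the lottery of Section \ref{S:Lotteries}, with $t\ge2$, $c\ge2$ and $S$ uniformly random, the following hold for every $1\le s\le t$ and every $q$:
\begin{enumerate}[(i)]
\item $\rho(s,q)\ge\rho(s,e_t)$, with equality if and only if $q=e_t$;
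\item $\rho(t,e_t)\ge\rho(s,e_t)$, with equality if and only if $s=t$;
\item $\rho(t,q)>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Integrating Lemma \ref{Lem:Means} over $0<u<1$ gives
\[
  h(q)\;\ge\;h(e_t)\;>\;\int_0^1u^{c/t}\,du=\frac{t}{t+c},
\]
with equality on the left if and only if $q=e_t$. Since $\rho(s,q)=\frac{s+c}{t}\,h(q)-1$ is strictly increasing in $h(q)$ and in $s$, we get (i) and (ii). The bound $h(q)>t/(t+c)$ is (iii).
\end{proof}

\subsection{The Lottery as a Game between Syndicate and Crowd}

For the equilibrium we allow the syndicate more strategies. It may stake any amounts $\sigma=(s_1,\ldots,s_t)$ that are nonnegative integers with total $s\in\{1,\ldots,t\}$, or nonnegative reals with total $s=t$. It may also randomize among these, independently of the crowd and the drawing. Its expected return is
\[
  V(\sigma,q)=E\Big[\frac{s+c}{s}\cdot\frac{s_D}{s_D+K_D}\Big]-1,
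\]
where $0/0=0$. Write $\tau=(1,\ldots,1)$ for the trump ticket, so that $V(\tau,q)=\rho(t,q)$.

\begin{cor}[Nash Equilibrium]\label{Cor:Nash}
Let $t\ge2$ and $c\ge2$. In the game in which the syndicate chooses $\sigma$ as above to maximize $V$ and the crowd chooses $q$ to minimize $V$, the unique Nash equilibrium is $(\tau,e_t)$, and $V(\tau,e_t)>0$.
\end{cor}

\begin{proof}
By Theorem \ref{Thm:Main}, $e_t$ is the unique best reply to $\tau$, and $V(\tau,e_t)>0$. For the syndicate's side, every nonrandom $\sigma$ and every integer $k\ge0$ satisfy
\begin{equation}\label{E:Spread}
  \sum_{i=1}^t\frac{s_i}{s_i+k}\le\frac{s}{1+k}.
\end{equation}
For integer stakes this holds term by term. For $s=t$ it is clear when $k=0$. When $s=t$ and $k\ge1$ it follows from the strict concavity of $z\mapsto z/(z+k)$, and it is then strict unless $\sigma=\tau$. If $q=e_t$, then $K_D$ is independent of $D$ and $P[K_D\ge1]>0$. Averaging \eqref{E:Spread} over $k=K_D$ and using part (ii) gives
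\[
  V(\sigma,e_t)\le\rho(s,e_t)\le\rho(t,e_t)=V(\tau,e_t),
\]
with equality throughout only for $\sigma=\tau$. Thus $\tau$ is the unique best reply to $e_t$, also among randomized strategies, and $(\tau,e_t)$ is an equilibrium. If $(\sigma,q)$ is any equilibrium, then
\[
  V(\tau,e_t)\le V(\tau,q)\le V(\sigma,q)\le V(\sigma,e_t)\le V(\tau,e_t).
\]
The first and last inequalities must be equalities, so $q=e_t$ and $\sigma=\tau$.
\end{proof}

%**********************************************************************
\section{Equiprobable Lotteries with Carryover and Take}\label{S:Take}

Lemma \ref{Lem:Means} involves neither the jackpot nor the syndicate's stake. It therefore also gives the following statement, whose parts appear in Theorems 2 and 3 of \cite{MZ}.

\begin{prop}[Equal Stakes on Every Ticket]\label{Prop:Take}
Keep the drawing and the crowd of Section \ref{S:Lotteries}. Let the syndicate stake $n>0$ on every ticket, for a total of $s=nt$, and let the jackpot be $v=a+(s+c)(1-x)$, with carryover $a\ge0$ and take $0\le x<1$. Then the syndicate's expected return is uniquely minimized at $q=e_t$, and for every $q$ it exceeds $a/(s+c)-x$.
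\end{prop}

\begin{proof}
The syndicate's share is $n/(n+K_D)=\int_0^1u^{K_D/n}\,du$. Apply Lemma \ref{Lem:Means} with $u^{1/n}$ in place of $u$ and integrate. The expected share is uniquely minimized at $q=e_t$, and it exceeds $\int_0^1u^{c/s}\,du=s/(s+c)$. Now multiply by $v/s>0$ and subtract $1$.
\end{proof}

%**********************************************************************
\section{Conclusion}

In an equiprobable lottery with an independent, identically distributed crowd, the trump ticket's excess share of the jackpot is the sum of two integrated gaps between powers of means. The gap between the power mean and the arithmetic mean is the cost of the crowd's bias, and uniform picks close it. The gap between the arithmetic mean and the geometric mean is the cost of picking independently, and no choice of $q$ affects it.

%**********************************************************************
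\begin{appendices}
\section{Random and Fixed Sets of Tickets}\label{App:Block}

This appendix compares Theorem \ref{Thm:Main} with the printed statement in \cite{MZ}. It is not used in the proofs above. The printed statement is written in terms of returns, and its proof shows that expected returns are meant. It leaves $t\ge2$ implicit; for $t=1$ the return is zero.

Evaluating the integral in \eqref{E:Return} gives
\[
  \rho(s,q)=\frac{c+s}{c+1}\,\frac1{t^2}\sum_{i=1}^t\frac{1-(1-q_i)^{c+1}}{q_i}-1,
\]
where a term with $q_i=0$ is read as $c+1$. This is their equation (20), the expression to which their whole proof is addressed. So Theorem \ref{Thm:Main} establishes the same inequalities, with the same equality cases, for the same function.

Their notation, however, places the syndicate on the fixed block $\{1,\ldots,s\}$, through the vector $e_s$ that is uniform on that block. The next proposition settles that reading.

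\begin{prop}[A Fixed Block]\label{Prop:Block}
Let $t\ge2$ and $c\ge2$, and suppose that the syndicate always buys tickets $1,\ldots,s$. Then parts (ii) and (iii) of Theorem \ref{Thm:Main} hold unchanged, and the unique $q$ that minimizes the syndicate's expected return is $e_s$. In particular, part (i) holds for $s=t$ and fails for every $s<t$.
\end{prop}

\begin{proof}
With $b_i=1-q_i+q_iu$ as before, the expected return is
\[
  \frac{s+c}{t}\int_0^1\frac1s\sum_{i=1}^s b_i^{\,c}\,du-1 .
\]
It equals $\rho(s,q)$ when $q=e_t$ or $s=t$, which gives (ii) and (iii). Put $Q=q_1+\cdots+q_s\le1$. For $0<u<1$, the left half of \eqref{E:Means} gives
\[
  \frac1s\sum_{i=1}^s b_i^{\,c}\;\ge\;\Big(1-\frac{(1-u)Q}{s}\Big)^c\;\ge\;\Big(1-\frac{1-u}{s}\Big)^c .
\]
Equality holds throughout exactly when $q_1=\cdots=q_s$ and $Q=1$, that is, when $q=e_s$. Integrating completes the proof.
\end{proof}

\end{appendices}

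\end{document}
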